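\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\ccap}{\mathsf{cap}}
\newcommand{\cc}{\mathsf{cap}_{\mathrm c}}
\newcommand{\oC}{\overline{C}}
\newcommand{\ob}{\overline{\beta}}

\begin{document}
\title{Sharper capacity bounds for dynamical storage systems, with and without look-ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the dynamical fixed-cost storage model of Elishco and Barg. There are $n$ nodes of unlimited size that fail independently at the same rate, and any $k$ of them must recover the file. The average repair bandwidth is $\beta_1$ for $n_1$ of the nodes and $\beta_2<\beta_1$ for the others, where $2\le n_1<k<n$. Under causal repair, the capacity lies between the static capacity $C$ and the capacity $\oC$ of a homogeneous network with the same total bandwidth. We give exact-repair codes that close at least half of this gap for all such parameters. They strictly improve both fixed-cost lower bounds of Elishco and Barg under the standing assumption of that work. We then let $n\to\infty$ with $n_1/n$ and $k/n$ tending to limits in $(0,1)$. For fixed $\beta_1,\beta_2$ the causal capacity is $\oC-\Theta(n^2(\beta_1-\beta_2)^2/\beta_1)$, whereas the earlier bounds left a gap linear in $\beta_1-\beta_2$. In the same regime the capacity as originally defined, which lets the transmissions depend on future failures, is asymptotic to $\ob n^2\ln\frac{n}{n-k}$, where $\ob$ is the mean bandwidth.
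\end{abstract}

\section{Introduction}

Dimakis et al.\ \cite{Dim} expressed the capacity of a storage network with node repair as a minimum cut in an information flow graph. Akhlaghi et al.\ \cite{Akh} treated networks in which one group of helpers sends $\beta_1$ symbols per repair and another sends $\beta_2\le\beta_1$. We write $C$ for the capacity of this static network. Ernvall et al.\ \cite[Thm.~1]{Ern} proved that a static heterogeneous network cannot store more than the homogeneous network with the same total resources, whose capacity we denote by $\oC$. Repair that depends on the failure history has been studied in connection with helper selection \cite{AW1}, and time-averaged repair traffic under random failures was studied by Luby \cite{Luby}.

Elishco and Barg \cite{EB} let the nodes of the two-group network fail at random and imposed the bandwidth limits only on time averages. Their main results \cite[Thms.~3 and 4]{EB} are two lower bounds showing that the capacity then exceeds $C$. They also proved the upper bound $\oC$ for a restricted family of protocols \cite[Lemma~3]{EB}. They left open the optimization of the transmissions, the construction of codes, and better upper bounds. In their numerical example $C=214\beta_2$, the better lower bound is $217.7\beta_2$, and $\oC=253.5\beta_2$. We know of no published improvement of their bounds.

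The capacity in \cite[Def.~2]{EB} is a supremum over all transmission schedules for a given sequence of failures, so a schedule may depend on future failures. The explicit protocol of \cite{EB} does not use this freedom, and a real system usually does not have it. We therefore study both the capacity $\ccap$ as defined there and its causal version $\cc\le\ccap$. As in \cite{EB}, the node size is unlimited, all surviving nodes may act as helpers, and the group with the larger bandwidth has $n_1$ nodes, where $2\le n_1<k<n$.

In this work we first prove that $\frac12(C+\oC)\le\cc\le\oC$ for all these parameters. A second lower bound is strictly better than both bounds of \cite{EB} whenever $\beta_1>\beta_2$ and the standing assumption of that paper holds; in the example it gives $243.75\beta_2$. We then consider large networks in which $n_1/n$ and $k/n$ tend to limits in $(0,1)$. For fixed bandwidths we show that $\oC-\cc$ is of order $n^2(\beta_1-\beta_2)^2/\beta_1$. This requires a new upper bound, valid for all causal protocols. In the same regime we find the exact asymptotics of $\ccap$, which turns out to be larger than $\oC$ by a constant factor.

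Our codes build on the construction of Rashmi et al.\ \cite{RSKR}, which places coded symbols on the edges of a complete graph. It was generalized in \cite{ER}, unequal edge multiplicities appear in \cite{YSC}, and edge symbols are combined with recoded symbols in \cite{AW2}. Upper bounds obtained by averaging over the contacted nodes appear in \cite[Lemma~14]{ER} and \cite[Lemma~3]{EB}. To get below $\oC$, we let the probability of contacting a node depend on its age.

Section~\ref{sec:model} describes the model and proves an averaging lemma for causal protocols. Section~\ref{sec:fixed} contains the bounds on $\cc$ (Theorems~\ref{thm:finite} and \ref{thm:large}). Section~\ref{sec:ahead} gives the asymptotics of $\ccap$ (Theorem~\ref{thm:ahead}).

\section{Model Definition}\label{sec:model}

\subsection{Evolution of the network}
Let $V$ be a set of $n\ge3$ nodes of unlimited size that fail according to independent Poisson processes of equal rate. Only the order of the failures will matter. We therefore use discrete time and denote by $S_j$ the node that fails at time $j\ge1$. The $S_j$ are independent and uniform on $V$. Throughout,
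\[
p=1-1/n,\qquad q=1-2/n.
\]

The repair at time $j$ replaces the current \emph{incarnation} of $S_j$ with a new one. The initial incarnations are born at time $0$. An incarnation born at time $j$ and replaced at time $j'$ is \emph{active} at times $j,\dots,j'-1$ and has \emph{lifetime} $j'-j$. The \emph{age} $g_t(v)$ is the time since the birth of the incarnation of $v$ that is active at time $t$.

At time $j$ each node $u\ne S_j$ sends $h_j(u)\ge0$ units of data to the newcomer, and $h_j(S_j)=0$. The weights are real numbers, which corresponds to splitting symbols into small parts. Given bandwidths $\beta_u$, $u\in V$, with mean $\ob$, we call $h$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\limsup_{l\to\infty}\frac1l\sum_{j=1}^l h_j(u)\le p\beta_u\qquad\text{for all }u\in V.
\end{equation}
The right-hand side is the average traffic of the static rule $h^*$, under which each helper $u$ always sends $\beta_u$. This is the benchmark used in \cite{EB}. The formal constraint there has $\beta_u$ in place of $p\beta_u$. That convention multiplies both capacities defined below by $n/(n-1)$, so our lower bounds hold under either one.

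\subsection{Data retrieval and network capacity}
The vertices of the information flow graph are a source and all the incarnations. The source is joined to the initial incarnations by edges of infinite weight. The incarnation born at time $j$ receives an edge of weight $h_j(u)$ from the active incarnation of each $u\ne S_j$. (Since the node size is unlimited, we have merged the repair center of \cite{EB} with the newcomer.) Let $\ccap_h$ be the infimum, over all times $t$ and all sets of $k$ incarnations active at $t$, of the minimum cut between the source and that set.

\begin{definition}
For a given sequence of failures, the \emph{capacity} $\ccap$ is the supremum of $\ccap_h$ over all admissible $h$. A protocol is \emph{causal} if each $h_j$ is a function of $S_1,\dots,S_j$ and of private randomness independent of the failures. The \emph{causal capacity} $\cc$ is the supremum of the numbers $M$ for which some causal protocol is almost surely admissible and almost surely satisfies $\ccap_h\ge M$.
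\end{definition}

Clearly $\ccap\ge\cc$ almost surely. Replacing every weight $h_j(u)$ by $\min\{h_j(u),M\}$ preserves admissibility and the inequality $\ccap_h\ge M$. In upper bounds we may therefore assume that $h$ is bounded.

For $D\subseteq V$, consider the incarnations of the nodes of $D$ that are active at time $t$. Let $F_t(D)$ be the total weight of the edges entering this set from other incarnations. If every node has failed by time $t$ and $|D|\ge k$, then
\begin{equation}\label{eq:cut}
F_t(D)\ge\ccap_h .
\end{equation}
The probability that some node has not failed by time $t$ tends to $0$, so this event does not affect the time averages below.

\subsection{Average cuts under causal repair}
Let $\Gamma$ be a random subset of $V\times\N$, independent of the failures and of the private randomness of the protocol. It selects the nodes $D_t=\{v:(v,g_t(v))\in\Gamma\}$. For $u\ne v$ and $g\ge1$ put
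\begin{equation}\label{eq:W}
W(u,v,g)=\frac1n\sum_{b\ge0}\Big(p^b\Pr\big((v,b)\in\Gamma\big)-q^b\Pr\big((v,b)\in\Gamma,\ (u,b+g)\in\Gamma\big)\Big).
\end{equation}

\begin{lemma}\label{lem:avg}
Suppose that $W(u,v,g)\le\lambda_u$ for all $u\neq v$ and $g\ge1$. Then every bounded, causal, almost surely admissible protocol satisfies
\[
\limsup_{l\to\infty}\frac1l\sum_{t=1}^l\E F_t(D_t)\le(n-1)\sum_{u\in V}\lambda_u\beta_u .
\]
\end{lemma}
\begin{IEEEproof}
Condition on $S_1,\dots,S_j$ and the private randomness. This fixes $v=S_j$, the weight $h_j(u)$, and $g=g_j(u)$. The edge from $u$ to $v$ created at time $j$ is counted in $F_{j+b}(D_{j+b})$ exactly when its head is active and selected, while its tail is not both active and selected. The head survives $b$ steps with probability $p^b$, and both ends survive with probability $q^b$. Hence the edge is counted with probability equal to the $b$th term of the sum in \eqref{eq:W}. Summing over $b$ and over the edges gives
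\[
\sum_{t\le l}\E F_t(D_t)\le n\sum_u\lambda_u\sum_{j\le l}\E h_j(u).
\]
Since $h$ is bounded, the reverse Fatou lemma and \eqref{eq:adm} give $\limsup\frac1l\sum_{j\le l}\E h_j(u)\le p\beta_u$.
\end{IEEEproof}

If $\Gamma=D\times\N$ for a random set $D\subseteq V$, then
\begin{equation}\label{eq:Wsimple}
W(u,v,g)=\Pr(v\in D)-\tfrac12\Pr(u,v\in D).
\end{equation}
Let
\[
m=n-k,\qquad K=\binom n2-\binom m2=\frac{k(2n-k-1)}2,\qquad \oC=K\ob .
\]
The next lemma extends \cite[Lemma~3]{EB} to all causal protocols.

\begin{lemma}\label{lem:upper}
We have $\cc\le\oC$.
\end{lemma}
\begin{IEEEproof}
For a uniformly random $k$-set $D$, \eqref{eq:Wsimple} equals $K/(n(n-1))$. Apply \eqref{eq:cut} and Lemma~\ref{lem:avg}.
\end{IEEEproof}

\section{The Fixed-Cost Model}\label{sec:fixed}

From now on $V=U\cup L$, where the $n_1$ nodes of $U$ have bandwidth $\beta_1$ and the $n_2=n-n_1$ nodes of $L$ have bandwidth $\beta_2$. We assume that
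\[
2\le n_1<k<n,\qquad \beta_1\ge\beta_2>0,
\]
and write $a=k-n_1$ and $\Delta=\beta_1-\beta_2$. Thus $n_2=a+m$. The static capacity \cite{Akh}, \cite[Thm.~8]{Ern} and its distance from $\oC$ are
\[
C=K\beta_2+\binom{n_1}2\Delta,\qquad G:=\oC-C=\frac{\Delta n_1}{2n}\big(nn_2-m(m-1)\big).
\]
Note that $\Delta n_1n_2(k+1)/(2n)\le G\le\Delta n^2$. Theorems 3 and 4 of \cite{EB} state that almost surely $\ccap\ge C+\max\{E_1,E_2\}$, where
\begin{equation}\label{eq:EB}
E_1=\frac{\Delta n_1n_2}{2n},\qquad E_2=\frac{\Delta n_1a}{2n}\Big(a+1+\frac{n_1-1}{n-1}(a-1)\Big)\le\frac{\Delta n_1ak}{2n}.
\end{equation}
They are stated under the standing assumption \cite[Eq.~(3)]{EB}, which we recall in Proposition~\ref{prop:compare}. By \cite[Prop.~1]{EB}, the last expression in \eqref{eq:EB} also bounds the gain obtainable from the average-cut method of that paper.

\begin{example}
Take $n=20$, $k=13$, $n_1=10$ and $\beta_1=2\beta_2$, as in \cite[Example~3]{EB}. Then $C=214\beta_2$, $C+E_2\approx217.7\beta_2$ and $\oC=253.5\beta_2$.\footnote{The last value is misprinted as $235.5\beta_2$ in \cite{EB}. Also, $n_1+a-1$ in the formula for $C$ in \cite[Lemma~7]{EB} should read $n_1+a$; the value $214\beta_2$ used there is correct.} Let $\beta_2=120$. Suppose that a node of $U$ sends $290$ symbols to a newcomer in $U$ and $195$ to a newcomer in $L$, and that a node of $L$ sends $138$ and $100$ symbols, respectively. Every node has the same average traffic as under $h^*$. By Lemma~\ref{lem:code} below, the network can store $29250=243.75\beta_2$ symbols.
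\end{example}

\subsection{Two protocols with exact repair}
Put $Q=(n-2)n_2+n_1(m-1)$ and
\[
G_1=\begin{cases}\displaystyle\Delta\binom{n_1}2\frac{2n_2-m+1}{2n_1+m-3}&\text{if }k\ge n_2,\\[3mm]
\displaystyle\Delta\,\frac{n_1n_2(2k-n_1+1)}{2(2k+n_2)}&\text{if }k\le n_2,\end{cases}
\qquad G_2=G-\frac{\Delta n_1n_2k(k-1)(m-1)}{2nQ}.
\]

\begin{theorem}\label{thm:finite}
Let $2\le n_1<k<n$ and $\beta_1\ge\beta_2>0$.
\begin{enumerate}
\item[(a)] We have $C+\frac12G\le C+G_1\le\cc\le C+G$.
\item[(b)] If
\begin{equation}\label{eq:cond}
n_1(a+1)\Delta\le Q\beta_2,
\end{equation}
and in particular if $\beta_1\le2\beta_2$, then $\cc\ge C+G_2$.
\item[(c)] If $k\le n_2$, the bound $C+G_1$ becomes exact as $\beta_2\to0$ with the other parameters fixed:
\[
\lim_{\beta_2\to0}\cc=\frac{k(n-1)n_1\beta_1}{2k+n_2}.
\]
\end{enumerate}
The lower bounds are approached by linear exact-repair codes that keep the file retrievable for every sequence of failures.
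\end{theorem}

The protocols are described by four numbers. A helper in $U$ sends $x$ to a newcomer in $U$ and $y$ to a newcomer in $L$. A helper in $L$ sends $z$ to a newcomer in $U$ and $w$ to a newcomer in $L$. By the law of large numbers, this rule is almost surely admissible if
\begin{equation}\label{eq:budget}
(n_1-1)x+n_2y=(n-1)\beta_1,\qquad n_1z+(n_2-1)w=(n-1)\beta_2 .
\end{equation}
For $0\le i\le n_1$ and $0\le j\le n_2$ define
\[
\Phi(i,j)=x\Big[\binom{n_1}2-\binom{n_1-i}2\Big]+w\Big[\binom{n_2}2-\binom{n_2-j}2\Big]+z\,in_2+y\,j(n_1-i).
\]
The pairs with $i+j=k$ are $(n_1-r,a+r)$ for $0\le r\le R:=\min\{m,n_1\}$, and we write $\Phi_r=\Phi(n_1-r,a+r)$. The quantity $\Phi_r$ is linear in $(x,y,z,w)$ and equals $K$ at $(1,1,1,1)$.

\begin{lemma}\label{lem:code}
Let $x,w\ge0$ and $y\ge z\ge0$ be integers, and let $M=\min_r\Phi_r$. Over every sufficiently large finite field there is a linear exact-repair code with these transmissions that stores $M$ symbols. Consequently, $\cc\ge\min_r\Phi_r$ for all real $x,w\ge0$ and $y\ge z\ge0$ satisfying \eqref{eq:budget}.
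\end{lemma}
\begin{IEEEproof}
Form a multigraph on $V$ with $x$ edges on each pair inside $U$, $w$ edges on each pair inside $L$, and $z$ edges on each mixed pair. Assign to every edge a linear form in the $M$ file symbols, and store it at both ends. In addition, for all $u\in U$ and $v\in L$, store at $v$ another $y-z$ symbols, each a linear combination of the edge symbols of $u$. We call these \emph{extra symbols}. A failed node gets its edge symbols back from the other ends of the edges, and the nodes of $U$ recompute its extra symbols. Thus the repair is exact and uses the prescribed amounts.

Treat all coefficients as indeterminates. Fix a $k$-set $D$ with $i$ nodes in $U$ and $j$ nodes in $L$. It stores $(y-z)j$ extra symbols from each $u\in U\setminus D$. Allow each of these to be matched to any edge at $u$ that does not meet $D$. Let $e(X)$ be the number of edges meeting $X\subseteq V$. By the deficiency form of Hall's theorem, the largest matching has size
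\[
\min_{A\subseteq U\setminus D}\big\{(y-z)j(n_1-i-|A|)+e(D\cup A)-e(D)\big\}=\min_{i\le i'\le n_1}\Phi(i',j)-e(D).
\]
Since $\Phi$ is nondecreasing in its second argument, $\Phi(i',j)\ge\Phi(i',k-i')\ge M$.

Now specialize each matched extra symbol to the symbol of its edge. Then $D$ holds the symbols of at least $M$ distinct edges, and we specialize $M$ of them to the $M$ file symbols. Hence some $M\times M$ minor of the encoding matrix of $D$ is a nonzero polynomial. Over a large field, one choice of the coefficients makes these minors nonzero for all $D$ at once.

For real weights, multiply them by a large integer $N$ and round down. The resulting code stores $N\min_r\Phi_r-O(1)$ symbols, so every cut has at least this weight. Divide by $N$ and let $N\to\infty$.
\end{IEEEproof}

The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:ineq}
We have $G_1\ge\frac12G$ and $G\ge G_2\ge\frac12\Delta n_1(a+1)$.
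\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:finite}]
(a) By Lemmas~\ref{lem:upper} and \ref{lem:ineq}, it remains to achieve $C+G_1$. Put
\[
\rho=\frac{R-1}{2(a+R)},\qquad \xi=\frac{(n-1)\Delta}{n_1-1+n_2\rho},\qquad x=\beta_2+\xi,\quad y=\beta_2+\rho\xi,\quad z=w=\beta_2 .
\]
These weights satisfy \eqref{eq:budget}. Since $(r-1)/(a+r)$ increases with $r$,
\[
\Phi_r=K\beta_2+\xi\binom{n_1}2+\xi r(a+r)\Big(\rho-\frac{r-1}{2(a+r)}\Big)\ge C+(\xi-\Delta)\binom{n_1}2 .
\]
If $k\ge n_2$, then $R=m$ and $a+R=n_2$. If $k\le n_2$, then $R=n_1$ and $a+R=k$. In both cases substitution gives $(\xi-\Delta)\binom{n_1}2=G_1$, and Lemma~\ref{lem:code} applies.

(b) We choose weights that make all the $\Phi_r$ equal. Put
\[
d=\frac{(n-1)n_2\Delta}Q,\qquad w=\beta_2-\frac{n_1(a+1)\Delta}Q,\qquad x=w+2d,\quad y=w+d,\quad z=w+\frac{a+1}{n_2}d .
\]
Condition \eqref{eq:cond} says that $w\ge0$, and $z\le y$ because $a+1\le n_2$. The condition holds for $\Delta\le\beta_2$, since $n_1(a+1)\le(n-2)n_2\le Q$. Equations \eqref{eq:budget} follow from the identity $Q=n_2(n+n_1-2)-n_1(a+1)$. For every $r$,
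\[
\Phi_r=wK+d\big[n_1(n_1-1)-r(r-1)+(a+1)(n_1-r)+r(a+r)\big]=wK+dn_1k .
\]
Using $Q+n(a+1)=n_2(n+k-1)$, we obtain
\[
\oC-\Phi_r=\frac{\Delta n_1n_2}{nQ}\big[K(n+k-1)-n(n-1)k\big]=\frac{\Delta n_1n_2k(k-1)(m-1)}{2nQ}.
\]
Thus $\Phi_r=C+G_2$, and Lemma~\ref{lem:code} applies.

(c) Put $s=2k+n_2$. For $k\le n_2$ we have $C+G_1=K\beta_2+k(n-1)n_1\Delta/s$, so only the upper bound needs proof. Take a bounded causal protocol that achieves $M$. Fix an integer $\Lambda$, and let $P_\Lambda$ be the probability that all nodes of $L$ fail within $\Lambda$ given steps.

Suppose that every node has failed by time $t$, and that all nodes of $L$ fail again in $(t,t+\Lambda]$. Place on the sink side the incarnations of $U$ active at $t$, together with all incarnations born in $(t,t+\Lambda]$. This set contains every incarnation active at $t+\Lambda$. An edge entering it is either counted in $F_t(U)$ or leaves a node of $L$ during $(t,t+\Lambda]$. Therefore
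\[
\E F_t(U)+\sum_{j=t+1}^{t+\Lambda}\sum_{u\in L}\E h_j(u)\ge P_\Lambda M-o(1)\qquad(t\to\infty).
\]
By \eqref{eq:cut}, the same holds with $U$ replaced by any $k$-subset of $L$.

Let $D$ equal $U$ with probability $2k/s$, and a uniformly random $k$-subset of $L$ otherwise. By \eqref{eq:Wsimple}, $W(u,v,g)=k/s$ for $u\in U$, and $W(u,v,g)\le2k/s$ for $u\in L$. Averaging over $t$ and using Lemma~\ref{lem:avg}, we get
\[
P_\Lambda\,\cc\le\frac{k(n-1)}s(n_1\beta_1+2n_2\beta_2)+\Lambda n_2\beta_2 .
\]
Let $\beta_2\to0$ and then $\Lambda\to\infty$.
\end{IEEEproof}

We now check that part (b) covers all the parameters allowed in \cite{EB}. Let $C_t(D)$ be the minimum cut under $h^*$ between the inactive incarnations and an active $k$-set $D$ \cite[Def.~4]{EB}. The standing assumption \cite[Eq.~(3)]{EB}, applied to $m$ nodes of $L$, requires that $|C_t(D)-C_{\rm avg}|\le m\beta_2$ for all $t$ and $D$. Here $C_{\rm avg}$ is the time-averaged minimum cut, which depends on neither $t$ nor $D$.

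\begin{proposition}\label{prop:compare}
If this assumption holds with positive probability, then \eqref{eq:cond} holds. Moreover, $G_2>\max\{E_1,E_2\}$ whenever $\Delta>0$.
\end{proposition}
\begin{IEEEproof}
Suppose that all nodes have failed, and let $D=(v_1,\dots,v_k)$ be the $k$ oldest nodes, oldest first. Every edge entering their active incarnations from outside starts at an inactive incarnation. Hence
\[
C_t(D)=\sum_{i=1}^k\ \sum_{u\notin\{v_1,\dots,v_i\}}\beta_u .
\]
This sum equals $C$ when the nodes of $U$ come first, and its average over all ordered $k$-tuples is $\oC$. Almost surely every tuple occurs, so $G\le2m\beta_2$. By Lemma~\ref{lem:ineq}, $n_1(a+1)\Delta\le4m\beta_2$. Since $Q\ge n_2^2\ge(m+1)^2\ge4m$, condition \eqref{eq:cond} follows. The second claim follows from Lemma~\ref{lem:ineq} and \eqref{eq:EB}, because $n(a+1)>\max\{n_2,ak\}$.
\end{IEEEproof}

\begin{remark}
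Part (c) limits further improvements in two ways. First, no causal protocol attains $C+E_2$ for all bandwidths, so some hypothesis is needed in Proposition~\ref{prop:compare}. For $n=20$, $n_1=2$, $k=18$ and $\beta_2\to0$ we have $\cc\to38\beta_1/3$, while $C+E_2>15\beta_1$. Second, the constant $\frac12$ in part (a) cannot be raised above $\frac35$. For $n_1=n/3$, $k=2n/3$ and $\beta_2\to0$, the ratio $(\cc-C)/G$ tends to $(3n+3)/(5n+3)$.
\end{remark}

\subsection{The causal capacity of large networks}
Suppose now that
\begin{equation}\label{eq:regime}
n\to\infty,\qquad n_1/n\to\nu,\qquad k/n\to\kappa,\qquad 0<\nu\le\kappa<1.
\end{equation}
The bandwidths may depend on $n$. In this regime $G=\Theta(\Delta n^2)$. Since $nn_2-m(m-1)-ak=m(k+a+1)$, the bounds \eqref{eq:EB} fall short of $\oC$ by $\Theta(\Delta n^2)$. The next theorem shows that, for fixed bandwidths, the true shortfall is quadratic in $\Delta$.

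\begin{theorem}\label{thm:large}
Assume \eqref{eq:regime}. There are constants $c_1,c_2>0$, depending only on $\nu$ and $\kappa$, such that for large $n$
\begin{equation}\label{eq:large}
c_1\frac{\Delta^2n^2}{\beta_1}-o(\beta_1n^2)\ \le\ \oC-\cc\ \le\ c_2\Big(\frac{\Delta^2n^2}{\beta_1}+\Delta n^{3/2}\Big).
\end{equation}
In particular, for $\Delta>0$ we have $(\cc-C)/G\to1$ if and only if $\beta_1/\beta_2\to1$.
\end{theorem}

The proof uses two lemmas, one for each inequality. In both, the implied constants depend only on $\nu$ and $\kappa$. Put $c_0=\frac12\min\{\nu,1-\nu\}$.

\begin{lemma}\label{lem:sym}
Assume \eqref{eq:regime}. If $n$ is large and $0<2\Delta/\nu\le\gamma\le c_0\beta_2$, then $\oC-\cc=O(\gamma n+\Delta^2n^2/\gamma)$.
\end{lemma}
\begin{IEEEproof}
Take
\[
y=z=\beta_2+\gamma,\qquad x=\beta_2+\frac{(n-1)\Delta-n_2\gamma}{n_1-1},\qquad w=\beta_2-\frac{n_1\gamma}{n_2-1}.
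\]
These weights satisfy \eqref{eq:budget} and are nonnegative for large $n$. Since $y=z$, they are weights on unordered pairs of nodes, with total $\binom n2\ob$. If $D$ is a $k$-set that omits $r$ nodes of $U$, then $\Phi_r$ is the weight of the pairs meeting $D$:
\[
\Phi_r=\binom n2\ob-x\binom r2-w\binom{m-r}2-yr(m-r).
\]
A uniformly random $D$ meets each pair with probability $K/\binom n2$, so $\E\Phi_r=\oC$. For such a $D$, the number $r$ is hypergeometric with mean $\bar r=mn_1/n$ and variance $\sigma^2\le n$.

The polynomial $\Phi_r$ has leading coefficient $\alpha_2=y-(x+w)/2$. For large $n$ we have $\alpha_2\ge\gamma-\Delta/\nu\ge\gamma/2$, and also $\alpha_2=O(\gamma)$. The derivative of $\Phi_r$ at $\bar r$ is
\[
\alpha_1=-\frac{(n-1)\Delta(2\bar r-1)}{2(n_1-1)}+\gamma\Big[\frac{n_2(2\bar r-1)}{2(n_1-1)}-\frac{n_1(2m-2\bar r-1)}{2(n_2-1)}-(m-2\bar r)\Big].
\]
The bracket equals $mn_2/n-mn_1/n-m(n_2-n_1)/n+O(1)=O(1)$, so $|\alpha_1|=O(n\Delta+\gamma)$. Thus, for every $r$,
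\[
\Phi_r=\oC+\alpha_2\big((r-\bar r)^2-\sigma^2\big)+\alpha_1(r-\bar r)\ge\oC-\alpha_2n-\frac{\alpha_1^2}{4\alpha_2}.
\]
Lemma~\ref{lem:code} completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:age}
Assume \eqref{eq:regime}. There are $\eta_0,c_3,c_4>0$, depending only on $\nu$ and $\kappa$, such that for every fixed $\eta\in(0,\eta_0]$,
\[
\oC-\cc\ge(c_3\eta\Delta-c_4\eta^2\beta_1)n^2-o(\beta_1n^2).
\]
\end{lemma}
\begin{IEEEproof}
We apply Lemma~\ref{lem:avg} with a rule that selects the nodes of $U$ slightly more often than those of $L$, except at small ages, where the bias is reversed. A random fluctuation common to both groups controls the edges that leave young helpers.

\emph{1. The selection rule.} Let $n\ge1/\eta$ and $\omega=1-1/(\eta n)$. Let $(\zeta_b)_{b\ge0}$ be the stationary symmetric Markov chain on $\{\pm1\}$ with $\E\zeta_b\zeta_{b'}=\omega^{|b-b'|}$, and put $\bar\zeta=\frac1n\sum_bp^b\zeta_b\in[-1,1]$. Define
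\[
B=\tfrac12\min\{\kappa,1-\kappa\},\qquad A=\frac{2(1-\kappa)}{2-\kappa}B,\qquad \chi_u=\begin{cases}n_2/n,&u\in U,\\-n_1/n,&u\in L,\end{cases}
\]
and
\[
\mu_u(b)=\kappa+\eta^2+\chi_u(A\eta-B\omega^b),\qquad \varphi_u(b)=\mu_u(b)+\sqrt{2\eta}\,(\zeta_b-\bar\zeta).
\]
If $\eta_0$ is small enough, all $\mu_u(b)$ and $\varphi_u(b)$ lie in $[0,1]$. Given $\zeta$, put each pair $(u,b)$ into $\Gamma$ independently with probability $\varphi_u(b)$.

\emph{2. The size of $D_t$.} As $t\to\infty$, the law of the ages converges in total variation. In the limit a node has age $b$ with probability $p^b/n$. Two given nodes have ages $b<b'$ with probability $q^bp^{b'-b-1}/n^2$. Since $q\le p^2$, this is at most $1/p$ times the product of the marginals.

Condition on $\zeta$ and use the limit law. Because $\sum_u\chi_u=0$ and $\sum_bp^b(\zeta_b-\bar\zeta)=0$, the mean of $|D_t|$ is exactly $n(\kappa+\eta^2)$. Its variance is at most $n+(1/p-1)n^2\le3n$. By Chebyshev's inequality,
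\begin{equation}\label{eq:size}
\lim_{t\to\infty}\Pr(|D_t|\ge k)=1-o(1)\qquad(n\to\infty).
\end{equation}

\emph{3. The coefficients $W$.} The error terms in this step are uniform in $u,v,g$ and $n$. We have $\frac1n\sum_bp^b=1$ and $\frac1n\sum_bq^b=\frac12$. Both $\frac1n\sum_b(p\omega)^b$ and $\frac1n\sum_b(q\omega)^b$ lie in $[\eta-2\eta^2,\eta]$. Hence
\begin{equation}\label{eq:first}
\frac1n\sum_bp^b\,\E\varphi_v(b)=\kappa+\chi_v(A-B)\eta+O(\eta^2),
\end{equation}
and similarly $\frac1n\sum_bq^b\mu_v(b)=\frac\kappa2+\chi_v(\frac A2-B)\eta+O(\eta^2)$. Since $\mu_u(b+g)\ge\kappa+\chi_uA\eta-\omega^{b+g}$ and $0\le\mu_v(b)\le1$,
\begin{equation}\label{eq:second}
\frac1n\sum_bq^b\mu_v(b)\mu_u(b+g)\ge\frac{\kappa^2}2+\kappa\chi_v\Big(\frac A2-B\Big)\eta+\frac{\kappa A}2\chi_u\eta-\eta\omega^g-O(\eta^2).
\end{equation}
For every $b$ we have $\E\zeta_b\bar\zeta\le\frac2{n(1-\omega)}=2\eta$. Therefore $\E(\zeta_b-\bar\zeta)(\zeta_{b+g}-\bar\zeta)\ge\omega^g-4\eta$, and
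\begin{equation}\label{eq:third}
\frac1n\sum_bq^b\operatorname{Cov}\big(\varphi_v(b),\varphi_u(b+g)\big)\ge\eta\omega^g-4\eta^2 .
\end{equation}

By \eqref{eq:W}, $W(u,v,g)$ is the left side of \eqref{eq:first} minus the left sides of \eqref{eq:second} and \eqref{eq:third}. The terms $\eta\omega^g$ cancel. So do the terms containing $\chi_v$, because $A(1-\kappa/2)=B(1-\kappa)$. We are left with
\[
W(u,v,g)\le\lambda_u:=\frac{\kappa(2-\kappa)}2-\frac{\kappa A}2\chi_u\eta+c_4\eta^2
\]
for a suitable constant $c_4>0$.

\emph{4. Conclusion.} By \eqref{eq:cut}, \eqref{eq:size} and Lemma~\ref{lem:avg}, $(1-o(1))\cc\le(n-1)\sum_u\lambda_u\beta_u$. Now $\sum_u\chi_u\beta_u=n_1n_2\Delta/n$ and $\oC=(\kappa(2-\kappa)/2+o(1))\ob n^2$. This gives the claim with $c_3=\kappa A\nu(1-\nu)/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:large}]
We begin with the right inequality, which is immediate from Theorem~\ref{thm:finite}(a) if $\Delta=0$. If $0<\Delta\le c_0\nu\beta_2/2$, then $\beta_1\le2\beta_2$, and we apply Lemma~\ref{lem:sym} with $\gamma=\min\{\Delta\sqrt n,c_0\beta_2\}$. For larger $\Delta$ the ratio $\Delta/\beta_1$ is bounded below by a positive constant, and it suffices to use $\oC-\cc\le G\le\Delta n^2$.

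For the left inequality, put $\varepsilon=\min\{\eta_0,c_3/(2c_4)\}$ and $c_1=c_3\varepsilon/2$. It is enough to consider subsequences along which $\Delta/\beta_1$ has a limit $\delta\in[0,1]$. If $\delta=0$, use Lemma~\ref{lem:upper}. Otherwise use Lemma~\ref{lem:age} with $\eta=\varepsilon\delta$. The last claim follows on dividing \eqref{eq:large} by $G=\Theta(\Delta n^2)$.
\end{IEEEproof}

The proof of Proposition~\ref{prop:compare} showed that the standing assumption of \cite{EB} implies $G\le2m\beta_2$. In the regime \eqref{eq:regime} this forces $\Delta=O(\beta_2/n)$. Under that assumption, Theorem~\ref{thm:large} therefore determines the causal gain asymptotically:
\[
\cc-C=\big(1-O(n^{-1/2})\big)\,G .
\]

\section{Networks With Look-Ahead}\label{sec:ahead}

We return to the capacity $\ccap$ of \cite[Def.~2]{EB}, for which the weights may depend on the whole sequence of failures.

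\begin{theorem}\label{thm:ahead}
Assume \eqref{eq:regime}. There is a sequence $\varepsilon_n\to0$, independent of $\beta_1$ and $\beta_2$, such that for each large $n$, almost surely,
\[
\Big|\frac{\ccap}{\ob n^2}-\ln\frac1{1-\kappa}\Big|\le\varepsilon_n .
\]
\end{theorem}

Since $\ln\frac1{1-\kappa}>\kappa(2-\kappa)/2$, the capacity exceeds $\oC$ by a constant factor, even when $\beta_1=\beta_2$. Thus the restriction on the protocols in \cite[Lemma~3]{EB} cannot be removed altogether. For $\kappa=0.65$, the rate of Example~1, the factor is about $2.39$.

We use McDiarmid's inequality \cite{McD}: if a function $f$ of $N$ independent variables changes by at most $1$ when one variable is changed, then $\Pr(f\le\E f-\tau)\le e^{-2\tau^2/N}$ for all $\tau>0$.

Extend the failures to a two-sided i.i.d.\ sequence by adding a fictitious past. Put $\theta=\ln\frac1{1-\kappa}$ and $\ell=\lceil\theta n\rceil$. Call an incarnation \emph{long} if its lifetime exceeds $\ell$. A newcomer is long with probability $p^\ell\to1-\kappa$. The number $N_t$ of long incarnations active at time $t$ has mean
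\[
\E N_t=n\sum_{i>\ell}\frac{i\,p^{i-1}}{n^2}=(n+\ell)p^\ell .
\]
Define
\[
J=\lfloor\E N_t-n^{2/3}\rfloor-m=(1+o(1))\,\theta(1-\kappa)n .
\]
Split time into blocks of $\Lambda=\lceil\frac14n\ln n\rceil$ steps. A block is \emph{good} if $N_t\ge m+J$ throughout it, and each of $U$ and $L$ has a node that does not fail in it. Otherwise it is \emph{bad}.

\begin{lemma}\label{lem:good}
Under \eqref{eq:regime}, a block is bad with probability $\pi_n=o(1/n)$.
\end{lemma}
\begin{IEEEproof}
The number $N_t$ is determined by the $2\ell$ failures in $(t-\ell,t+\ell]$. Changing one failure from $u$ to $v$ can only lengthen the current lifetime of $u$ and shorten that of $v$, so it changes $N_t$ by at most $1$. Hence $\Pr(N_t<m+J)\le e^{-\Omega(n^{1/3})}$. The number of nodes in a group that survive the block has mean $\Theta(n^{3/4})$, and also changes by at most $1$ when one failure is changed. It therefore vanishes with probability $e^{-\Omega(\sqrt n/\ln n)}$. The union bound completes the proof.
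\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ahead}]
\emph{1. Upper bound.} Fix $\varepsilon>0$ and let $\ell'=\lceil(\theta+\varepsilon)n\rceil$. The expected number of distinct nodes that fail in $\ell'$ steps is $n(1-p^{\ell'})\ge k+\Omega(n)$. By McDiarmid's inequality, the probability $P$ that at least $k$ distinct nodes fail tends to $1$.

Suppose this happens in $(t-\ell',t]$, where $t\ge\ell'$. Place the incarnations born in this interval on the sink side. This cut shows that, for every $h$,
\[
\ccap_h\le\sum_{j=t-\ell'+1}^t\sum_uh_j(u).
\]
By the ergodic theorem, the times $t$ of this kind almost surely have density $P$. This event does not involve $h$. Summing over these times and using \eqref{eq:adm}, we get $P\,\ccap\le\ell'n\ob$. Hence $\ccap\le(\theta+\varepsilon+o(1))\ob n^2$ almost surely.

\emph{2. The protocol.} The idea is to keep the whole file on a few incarnations that live very long, and to send coded fragments only to long newcomers. Encode a file of size $M$ with an $[n,J]$ MDS code whose coordinates, each of size $M/J$, are indexed by $V$. Independently for each block, draw the group $U$ with probability $n_1\beta_1/(n\ob)$ and the group $L$ otherwise.

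In a good block, choose uniformly a node of the drawn group that does not fail in the block. Declare its incarnation \emph{full}, and make it the \emph{server} for all repairs in the block. In a bad block, declare full all incarnations that are active at some time in the block; there are at most $n+\Lambda$ of them. For each repair in a bad block, choose the server uniformly among the nodes of the drawn group other than the failed node.

Only the server transmits. It sends the whole file if the newcomer is declared full by some block. Otherwise it sends the newcomer's coordinate of the codeword if the newcomer is long, and nothing if it is not. The incarnations active at time $0$ receive the whole file from the source.

By induction on time, every full incarnation holds the file, so each server has the data it must send. During a bad block every active incarnation holds the file. During a good block any $k$ nodes include at least $N_t-m\ge J$ long incarnations, which determine the file. Hence $\ccap_h\ge M$.

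\emph{3. The traffic.} By stationarity, the expected number of full incarnations born in a block is at most the expected number declared full by one block. The latter is at most $1+(n+\Lambda)\pi_n$. By Lemma~\ref{lem:good}, the expected total traffic per step, averaged over a block, is therefore
\[
T\le\frac{Mp^\ell}J+M\,\frac{1+(n+\Lambda)\pi_n}\Lambda=(1+o(1))\frac M{\theta n}.
\]

The server of a good block is born before the block starts. Consequently, the amounts sent during any block do not depend on the random choices made for that block. The group $U$ thus carries the fraction $n_1\beta_1/(n\ob)$ of the expected traffic. By symmetry within the groups, node $u$ carries $T\beta_u/(n\ob)$.

The load of $u$ in a block is a bounded function of the shifted i.i.d.\ sequence of blocks and random choices. By the ergodic theorem, the time-averaged load of $u$ almost surely equals $T\beta_u/(n\ob)$. So \eqref{eq:adm} holds as soon as $T\le(n-1)\ob$, which allows $M=(1-o(1))\theta\ob n^2$. Finally, by Fubini's theorem, for almost every sequence of failures some fictitious past and some random choices make $h$ admissible. None of the $o(1)$ terms depends on $\beta_1$ or $\beta_2$.
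\end{IEEEproof}

\section{Concluding Remarks}
For $2\le n_1<k<n$, the gain of causal repair over the static model is now known within a factor of two, and exact repair suffices for this. In the regime \eqref{eq:regime} we found the order of $\oC-\cc$ for fixed bandwidths, as well as the asymptotic value of $\ccap$.

We have not determined $\cc$ exactly for general parameters. In particular, the leading constant of $\oC-\cc$ at a fixed ratio $\beta_1/\beta_2$ remains open, and we do not know whether the term $\Delta n^{3/2}$ in \eqref{eq:large} is necessary. The protocol of Section~\ref{sec:ahead} stores the whole file on some nodes, so a bound on the node size would require a different analysis.

\appendix[Proof of Lemma~\ref{lem:ineq}]
We may assume that $\Delta>0$. Suppose first that $k\ge n_2$, that is, $m\le n_1$. Put $b=n_1-1$ and $c=m-1\le b$. The inequality $2G_1\ge G$ is equivalent to
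\[
2nb(2n_2-c)-(2b+c)\big(nn_2-c(c+1)\big)\ge0 .
\]
Since $n_2=a+c+1$ and $n=a+b+c+2$, the left-hand side equals
\[
(a+1)\big(n(2b-c)-c^2\big)+bc(c+2).
\]
This is nonnegative because $c\le b$ and $c<n$.

Suppose next that $k\le n_2$. Put $s=2k+n_2$ and $d=2k-n_1+1$. Then $nn_2-m(m-1)=nd-k(k+1)$, and $2G_1\ge G$ is equivalent to
\[
nd(2k-n_2)\le sk(k+1).
\]
This is clear if $n_2\ge2k$. Otherwise, using $n+d=s+1$ and $2k-n_2\le s$, we get
\[
4nd(2k-n_2)\le(s+1)^2(2k-n_2)\le s(s+1)(2k-n_2+1)=s\big((2k+1)^2-n_2^2\big)\le4sk(k+1).
\]

Finally, $G\ge G_2$ by definition. Since $n_2(k-1)\le n_2(n-2)\le Q$,
\[
G_2\ge\frac{\Delta n_1}{2n}\big(nn_2-m(m-1)-k(m-1)\big)=\frac{\Delta n_1}2(n_2-m+1)=\frac{\Delta n_1(a+1)}2 .
\]

\end{document}
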